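# Sharp limits of simultaneous inference for mixed parameters with estimated sampling variances

Claude

*Autonomous unpublished manuscript*

## Abstract

Reluga, Lombardía and Sperlich construct simultaneous prediction intervals for $D$ mixed parameters by bootstrapping a max-type statistic. We determine how far this method extends when each cluster has its own error variance, estimated with $\nu$ degrees of freedom. We work in the normal Fay–Herriot model, with variances bounded away from zero and infinity and a moment estimator of the random effect variance.

The bootstrap is consistent if and only if $\min\{(\log D)^4/\nu^3,\ \nu D^{-4/\nu}\}\to0$. It thus works for small and for large $\nu$, but fails between about $4\log D/\log\log D$ and $(\log D)^{4/3}$. For $\nu/\log D\to\infty$, we also find the sharp thresholds of Bonferroni's and Beran's procedures and, under equal variances with a generic variance ratio, of every iterate of the bootstrap. All of them exceed $\log D$ by a power.

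Finally, we obtain the local minimax average width of simultaneous intervals, with its constant, for every sequence $\nu$. It matches the known-variance width exactly when $\nu/\log D\to\infty$, and an explicit pivot attains it.

## 1 Introduction

Linear mixed models (LMMs) are the main tool of small area estimation, where many cluster-level parameters are published and compared at once. Reluga, Lombardía and Sperlich (2023a), henceforth RLS, proposed simultaneous prediction intervals (SPIs) for this purpose. They studentise the prediction errors, take the largest in absolute value, and estimate its distribution by a parametric bootstrap. Their Proposition 1 states that this estimate is consistent, and their Corollary 1 that the coverage tends to the nominal level. The construction has also been used in generalised linear mixed models (Reluga et al., 2023b) and factor analytic models (Wang et al., 2026).

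RLS assume that the variance parameters are estimated at rate $D^{-1/2}$. This excludes a common situation, in which the sampling variance of each area is estimated from that area's own sample. The theorem of Chatterjee et al. (2008) on which they build allows the number of parameters to grow, so an extension seems plausible. We ask how many degrees of freedom $\nu$ per area the extension needs, and how many any method needs.

Write $L=\log D$, and $a\ll b$ for $a/b\to0$. Under the normal model of Section 2, no uniformly valid method attains the width available with known variances unless $\nu\gg L$. Within that range we obtain the following thresholds.

| Procedure | Coverage tends to $1-\alpha$ if and only if | Limit of coverage for $L\ll\nu\ll$ threshold |
|---|---|---|
| Bonferroni, with normal quantiles | $\nu\gg L^{2}$ | $0$ |
| Beran | $\nu\gg L^{3/2}$ | $1$ |
| Bootstrap of RLS | $\nu\gg L^{4/3}$ | $1$ |
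| $k$-fold bootstrap | $\nu\gg L^{(2k+2)/(2k+1)}$ | $0$ or $1$ |
| Pivot of Section 5 | no further condition | not applicable |

The fourth row assumes equal sampling variances and excludes finitely many values of the variance ratio. In this sense the proposal of RLS is better than the Bonferroni and Beran procedures, but no fixed number of iterations makes it optimal. For their bootstrap we treat every sequence $\nu$ and find that consistency is not monotone: more units per cluster can destroy it.

Estimated sampling variances were studied by Wang and Fuller (2003) for mean squared errors, and by Hwang et al. (2009) for individual intervals under a prior on the variances. Kramlinger et al. (2023) treat ellipsoidal sets with a fixed number of variance parameters. Bellio et al. (2023) analyse the parametric bootstrap with stratum-specific nuisance parameters, for one scalar parameter of interest.

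The closest thresholds concern studentised sample means. Fan et al. (2007) compare normal and bootstrap calibration of many tests. Koike (2024) and Das (2026) study single and double bootstraps of maxima, and Das gives examples in which the empirical bootstrap has coverage tending to one. Imai (2026) shows that Gaussian critical values can undercover because of studentisation; our first row is the mixed model analogue. Su (2026) derives minimax widths for fixed means under moment conditions and unknown correlations.

For independent normal samples, however, studentised means are exact pivots and the parametric bootstrap is exact. The bootstrap failures below are caused by shrinkage. As far as we know, the exponents in the three middle rows, the window of inconsistency and the minimax width are new.

Section 2 describes the model. Section 3 treats the bootstrap SPI and Section 4 its alternatives. Section 5 gives the lower bound for all procedures and a method that attains it. Section 6 concludes. The proofs are in the Appendix.

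## 2 Linear mixed model with estimated sampling variances

Consider the model of Fay and Herriot (1979),
$$
y_d=\mu_d+e_d,\qquad \mu_d=x_d^t\beta+u_d,\qquad d=1,\dots,D,
$$
$$
u_d\sim N(0,A),\qquad e_d\sim N(0,\psi_d),\qquad \nu\hat\psi_d/\psi_d\sim\chi^2_\nu ,\tag{1}
$$
where all $u_d$, $e_d$ and $\hat\psi_d$ are independent. We observe the pairs $(y_d,\hat\psi_d)$. The parameter $\vartheta=(\beta,A,\psi_1,\dots,\psi_D)$ is unknown, and $\nu=\nu_D$ is any sequence of positive integers.

This is the sufficient reduction of a nested error regression model with $\nu+1$ units per cluster, cluster-level covariates and cluster-specific error variances. That model has $n=D(\nu+1)$ observations and $D+1$ variance parameters, so the number of parameters is $o(n)$ whenever $\nu\to\infty$.

Limits are taken as $D\to\infty$ with $\alpha\in(0,1)$ fixed. Conditions R.1 and R.2 in Appendix A.1 require a bounded, nondegenerate design and variances bounded away from zero and infinity. Put
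$$
\rho_d=\psi_d/A,\qquad \gamma_d=1/(1+\rho_d),\qquad g_d=\gamma_d\psi_d ,
$$
$$
\bar F(x)=P(\chi^2_1>x),\qquad \xi_\alpha=-\log(1-\alpha).
$$

We estimate $A$ by moments, in the manner of Prasad and Rao (1990):
$$
\hat A=\max\Big[D^{-1},\ D^{-1}\sum_d\{(y_d-x_d^t\hat\beta_{OLS})^2-\hat\psi_d\}\Big].
$$
Let $\hat\beta$ be the weighted least squares estimator with weights $1/(\hat A+\hat\psi_d)$, and let $\hat\gamma_d$ and $\hat g_d$ be plug-in estimators. The predictor and the max-type statistic of RLS are
$$
\hat\mu_d=x_d^t\hat\beta+\hat\gamma_d(y_d-x_d^t\hat\beta),\qquad S_d=\frac{\hat\mu_d-\mu_d}{\sqrt{\hat g_d}},\qquad S_0=\max_{1\le d\le D}|S_d| .
$$
Critical values $c_d$ give the SPI with components $\hat\mu_d\pm c_d\sqrt{\hat g_d}$. We write $\mathrm{CP}$ for the probability that an SPI covers all the $\mu_d$.

## 3 Bootstrap-based SPI

The bootstrap draws a sample from (1) at $\hat\vartheta=(\hat\beta,\hat A,\hat\psi_1,\dots,\hat\psi_D)$, re-estimates every parameter, and computes the analogue $S_0^*$ of $S_0$. Its law is denoted by $P^*$, and we ignore Monte Carlo error throughout. The common critical value $c_{BS}$ is the $(1-\alpha)$-quantile of $S_0^*$. Define
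$$
\Delta_D=\sup_c|P^*(S_0^*\le c)-P(S_0\le c)|,\qquad \Lambda_D=\min\{L^4/\nu^3,\ \nu D^{-4/\nu}\}.
$$

**Proposition 1.** *Assume R.1 and R.2, and let $\nu$ be any sequence.*

*(a) $\liminf \mathrm{CP}_{BS}\ge1-\alpha$.*

*(b) The following are equivalent: $\Delta_D\to0$ in probability; $\mathrm{CP}_{BS}\to1-\alpha$; $\Lambda_D\to0$.*

*(c) If $\Lambda_D\to\infty$, then $\Delta_D\to1$ in probability and $\mathrm{CP}_{BS}\to1$.*

*(d) Suppose that all $\rho_d$ equal a fixed $\rho$, put $\gamma=1/(1+\rho)$, and let $\Lambda_D\to\lambda\in(0,\infty)$. Then $\mathrm{CP}_{BS}\to(1-\alpha)^{\exp(-\kappa\lambda)}$ in each of two cases: with $\kappa=4\gamma^4(1-\gamma)^2$ if $\nu\gg L$, and with $\kappa=\rho^2/4$ if $\nu\ll L$.*

The conclusions of RLS therefore extend to $\nu\le4L/\log L$ and to $\nu\gg L^{4/3}$. For any $\varepsilon>0$, the Kolmogorov distance tends to its largest possible value when
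$$
(4+\varepsilon)L/\log L\le\nu\ll L^{4/3}.
$$
This range includes sequences with $\max_d|\hat\psi_d/\psi_d-1|\to0$ in probability. Uniformly consistent estimation of all variance parameters is thus not enough.

The two edges have simple explanations. For $\nu\gg L$, the logarithm of the relevant tail probability of $S_d$ depends on $\log\psi_d$ with a slope of order $L^2/\nu$. The bootstrap perturbs each $\log\psi_d$ by noise of variance about $2/\nu$. Averaging over clusters removes the linear effect of this noise but leaves a convexity bias of order $(L^2/\nu)^2/\nu$ in the exponent. For very small $\nu$, the maximum comes from clusters with $\hat\psi_d$ near zero. There $S_d$ is almost Student's statistic, which is a pivot.

## 4 Alternative methods for SPI

### 4.1 Bonferroni and Beran procedures

We studentise by $\hat g_d$ for all methods. The Bonferroni (BO) critical value solves $\bar F(c^2)=\xi_\alpha/D$. Using $\xi_\alpha$ in place of $\alpha$ makes the limiting coverage exactly $1-\alpha$ when the parameters are known.

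The procedure of Beran (1988), denoted by BE, chooses $c_1,\dots,c_D$ so that $P^*(|S_d^*|>c_d)$ is the same for all $d$ and $P^*(|S_d^*|\le c_d\ \forall d)=1-\alpha$.

**Proposition 2.** *Assume R.1, R.2 and $\nu\gg L$. Then $\mathrm{CP}_{BO}=(1-\alpha)^{m_{BO}}+o(1)$ and $\mathrm{CP}_{BE}=(1-\alpha)^{m_{BE}}+o(1)$, where*
$$
m_{BO}=\frac1D\sum_d\exp\Big(\gamma_d^2\frac{L^2}{\nu}\Big),\qquad
m_{BE}=\frac1D\sum_d\exp\Big\{-4\gamma_d^3(1-\gamma_d)\frac{L^3}{\nu^2}\Big\}.
$$

Balancing the clusters therefore raises the threshold from $L^{4/3}$ to $L^{3/2}$. Beran's $c_d$ depends on the same $\hat\psi_d$ as $S_d$, so the linear effect of the estimation error no longer averages out.

### 4.2 Iterated bootstrap procedure

The standard way to improve a bootstrap is to iterate it (Beran, 1987; Hall and Martin, 1988). Let $R_0=\exp\{-D\bar F(S_0^2)\}$. Given $R_k$, let $H_k(\cdot;\vartheta)$ be its distribution function under $\vartheta$, and put $R_{k+1}=H_k(R_k;\hat\vartheta)$.

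Since $R_k$ is nondecreasing in $S_0$ for given $\hat\vartheta$, the inequality $R_k\le1-\alpha$ defines an SPI. Denote its coverage by $\mathrm{CP}_k$. The cases $k=0,1,2$ are BO, the bootstrap of RLS and the double bootstrap. Define $\kappa_0(\gamma)=-\gamma^2$ and
$$
\kappa_k(\gamma)=\frac{2^{2k+1}}{k+1}\Big\{-\gamma(1-\gamma)\frac{d}{d\gamma}\Big\}^{k-1}\{\gamma^2(1-\gamma)\}^{k+1},\qquad k\ge1 .
$$
The operator in braces raises the degree of a nonconstant polynomial by one. Hence each $\kappa_k$ has only finitely many zeros.

**Proposition 3.** *Assume R.1 and $\nu\gg L$. Let $k\ge0$, $A>0$ and $\psi_1=\dots=\psi_D=\psi>0$ be fixed, and put $\gamma=A/(A+\psi)$. If $\kappa_k(\gamma)\ne0$, then*
$$
\mathrm{CP}_k=(1-\alpha)^{\exp\{-\kappa_k(\gamma)L^{2k+2}/\nu^{2k+1}\}}+o(1).
$$
*In particular, $\mathrm{CP}_k\to1-\alpha$ if and only if $\nu\gg L^{(2k+2)/(2k+1)}$.*

For example, $\kappa_2=32\gamma^6(1-\gamma)^3(3\gamma-2)$. If $\gamma<2/3$ and $L\ll\nu\ll L^{6/5}$, the coverage of the single bootstrap tends to one and that of the double bootstrap tends to zero.

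## 5 The shortest SPI

Coverage alone cannot limit all procedures, since the direct Student intervals are exact for every $\nu$. We therefore also consider the average width $\mathrm{WS}$ of the $D$ intervals. With known parameters, the max-type SPI has average width asymptotic to
$$
w^\circ=\frac2D\sum_d\sqrt{2Lg_d}.
$$
Let $r_d>0$ solve
$$
\frac{r_d^2}{A}+\nu\log\Big(1+\frac{r_d^2}{\nu\psi_d}\Big)=2L,\qquad\text{and put}\qquad w^\star=\frac2D\sum_d r_d .\tag{2}
$$
Then $2Lg_d\le r_d^2\le2LA$.

Let $\mathcal N$ be the set of vectors $\psi'$ obtained from $(\psi_1,\dots,\psi_D)$ by increasing at most $D/L$ coordinates, each by at most $2AL/\nu$. Such a change alters $w^\circ$ only by a factor $1+o(1)$. We write $P_{\psi'}$ for the law with parameter $(\beta,A,\psi')$.

**Proposition 4.** *Assume R.2, let $\nu$ be any sequence, and let $\varepsilon\in(0,1)$. For any intervals $\mathcal I_1,\dots,\mathcal I_D$, which may be randomised and may use $\beta$, $A$ and the unperturbed $\psi_d$,*
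$$
\inf_{\psi'\in\mathcal N}P_{\psi'}\{\mu_d\in\mathcal I_d\ \forall d,\ \ \mathrm{WS}\le(1-\varepsilon)w^\star\}\to0 .
$$

Thus an SPI with asymptotic coverage at least $1-\alpha$ throughout $\mathcal N$ is, for some $\psi'\in\mathcal N$, wider than $(1-\varepsilon)w^\star$ with probability at least $1-\alpha-o(1)$.

To attain the bound, note that $u_d/\sqrt A$ and $e_d/\hat\psi_d^{1/2}$ are independent, with standard normal and $t_\nu$ distributions. Define
$$
Q_d(m)=\frac{(m-x_d^t\hat\beta)^2}{\hat A}+\nu\log\Big\{1+\frac{(y_d-m)^2}{\nu\hat\psi_d}\Big\}.
$$
Up to its coefficient, the logarithmic term is the profile likelihood familiar from the common mean problem of Neyman and Scott (1948). Let $q$ be the $(1-\alpha)^{1/D}$-quantile of $Z^2+\nu\log(1+T^2/\nu)$, for independent $Z\sim N(0,1)$ and $T\sim t_\nu$. Put $\mathcal C_d=\{m:Q_d(m)\le q\}$, which may be empty. The pivot SPI consists of the convex hulls of the $\mathcal C_d$.

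**Proposition 5.** *Assume R.1 and let $\nu$ be any sequence.*

*(a) $P(\mu_d\in\mathcal C_d\ \forall d)\to1-\alpha$, uniformly over $\beta$, $A\in[1/K,K]$ and $\psi_d\in(0,L^2]$. The pivot SPI therefore has asymptotic coverage at least $1-\alpha$.*

*(b) If $\nu\ge3L$, every $\mathcal C_d$ is convex for large $D$, so the coverage of the pivot SPI tends to $1-\alpha$.*

*(c) Under R.2, the pivot SPI satisfies $\sup_{\psi'\in\mathcal N}P_{\psi'}\{\mathrm{WS}>(1+\varepsilon)w^\star\}\to0$ for every $\varepsilon>0$.*

**Corollary 1.** *Assume R.1 and R.2.*

*(a) If $\nu\gg L$, then $w^\star/w^\circ\to1$, and $\mathrm{WS}/w^\circ\to1$ in probability for BO, BE and the bootstrap SPI.*

*(b) If $\nu=O(L)$, then $\liminf w^\star/w^\circ>1$.*

*(c) If $\nu\ll L$, then $w^\star\sim2\sqrt{2LA}$, and the bootstrap SPI has $\mathrm{WS}/w^\star\to\infty$ in probability.*

The width $2\sqrt{2LA}$ is that of intervals centred at the regression fit. When $\nu\ll L$, an area's own data therefore give no first-order gain in minimax width. Part (c) also shows that, below its window of failure, the bootstrap is consistent but arbitrarily wider than necessary.

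## 6 Conclusions

With one estimated variance per cluster, the bootstrap of RLS has both asymptotically exact coverage and the known-variance width precisely when $\nu\gg(\log D)^{4/3}$. Iteration generically moves the exponent towards one without reaching it. The limit for all uniformly valid procedures is $\nu\gg\log D$, and it is attained without resampling.

These results are asymptotic, and we report no simulations. Since $\kappa_1\le64/729$, the overcoverage of the single bootstrap may be slight for moderate $D$. Our proofs use normality, a common $\nu$, a moment estimator of $A$ and exact bootstrap probabilities. They do not address the undercoverage of Beran's method that RLS observed with 1000 replicates, or models that link the $\psi_d$ across areas.

## A Appendix

### A.1 Regularity conditions

For a constant $K\ge1$:

**R.1** The dimension of $x_d$ is fixed, $\|x_d\|\le K$, and the eigenvalues of $D^{-1}\sum_d x_dx_d^t$ are at least $1/K$.

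**R.2** $A$ and all $\psi_d$ lie in $[1/K,K]$. They may depend on $D$.

### A.2 Auxiliary results

Constants $C$ do not depend on $D$ or $\nu$. An event is *overwhelming* if, for some $b>0$, its complement has probability at most $\exp(-D^b)$ for large $D$.

Let $M=D^{1/100}$, and let $\Theta^+$ be the set of parameters with $A\in[1/(2K),2K]$ and $0<\psi_d\le M$. Let $S_d^\circ$ be $S_d$ with $(\hat\beta,\hat A)$ replaced by $(\beta,A)$.

**Lemma 1.** *Under R.1, uniformly over $\Theta^+$ and $\nu$, the following event is overwhelming:*
$$
\max_d(|u_d|+|e_d|)\le M,\qquad|\hat A-A|+\|\hat\beta-\beta\|\le D^{-1/3},\qquad\max_d|S_d-S_d^\circ|\le D^{-1/4}.
$$

*Proof.* Normal and chi-square tail bounds give the first inequality and $\max_d\hat\psi_d\le M^2$. Put $v_d=u_d+e_d$. The variables
$$
v_d^2-\hat\psi_d-A,\qquad x_dv_d,\qquad x_dv_d/(A+\hat\psi_d)
$$
are centred, independent over $d$, and have subexponential norms $O(M)$. By Bernstein's inequality, their averages are $O(D^{-2/5})$ on an overwhelming event.

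On this event $|\hat A-A|\le CD^{-2/5}$. The weights $1/(\hat A+\hat\psi_d)$ are at least $1/(2M^2)$, and they differ from $1/(A+\hat\psi_d)$ by at most $C|\hat A-A|$. Hence $\|\hat\beta-\beta\|\le CM^3D^{-2/5}$. Finally,
$$
S_d=e_d\Big\{\frac{\hat A}{\hat\psi_d(\hat A+\hat\psi_d)}\Big\}^{1/2}-\{u_d-x_d^t(\hat\beta-\beta)\}\Big\{\frac{\hat\psi_d}{\hat A(\hat A+\hat\psi_d)}\Big\}^{1/2}.
$$
The second square root, and the derivatives of both in $\hat A$, are bounded uniformly in $\hat\psi_d>0$. Thus $|S_d-S_d^\circ|\le CMD^{-1/3}$. ∎

The variables $W_d=\log(\hat\psi_d/\psi_d)$ are independent copies of a variable $W$ with density
$$
k_\nu e^{-\nu I(w)/2},\qquad I(w)=e^w-1-w .
$$
Stirling's formula gives $k_\nu\sim\sqrt{\nu/(4\pi)}$, and Chernoff's bound gives $P(|W|>1)\le2e^{-\nu/6}$. Given $W_d$, the variable $S_d^\circ$ is centred normal with variance $V(\rho_d,W_d)$, where
$$
V(\rho,w)=\frac{e^{-w}+\rho e^w}{1+\rho e^w}=1+\frac{e^{-w}-1}{1+\rho e^w}.
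$$
Its two-sided tail probability is $p(\rho_d,c)$, where $p(\rho,c)=E\bar F\{c^2/V(\rho,W)\}$.

The value of $V$ lies between $1$ and $e^{-w}$. Also $P(W\le0)\ge1/2$, the function $\bar F$ is convex on $[0,\infty)$, and $\bar F(x)\le e^{-x/2}$. For all $\rho>0$ it follows that
$$
\tfrac12\bar F(c^2)\le p(\rho,c)\le2P(|t_\nu|>c)\le2(1+c^2/\nu)^{-\nu/2}\le2/c .\tag{3}
$$

**Lemma 2.** *Assume R.1. Let $b_d\ge\sqrt L$ be constants or functions of $W_d$, and put $p_d=E\bar F\{b_d^2/V(\rho_d,W_d)\}$. Uniformly over $\Theta^+$ and the thresholds,*
$$
P(|S_d|>b_d)=\{1+o(1)\}p_d+O(D^{-2}),\qquad P(|S_d|\le b_d\ \forall d)=\exp\Big(-\sum_dp_d\Big)+o(1).
$$
*This remains true if the argument $\rho_d$ of $V$ is multiplied by $1+O(D^{-1/3})$.*

*Proof.* For $0\le\delta\le CD^{-1/4}$, uniformly in $x\ge0$,
$$
\bar F\{(1-\delta)x\}\le\{1+o(1)\}\bar F(x)+D^{-2}.\tag{4}
$$
For $x\le5L$ this holds because the normal hazard rate at $z\ge0$ is at most $z+1$. For $x>5L$ the left side is at most $D^{-2}$.

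We have $|\partial\log V/\partial\log\rho|\le1$. By (4), changing $b_d$ by $D^{-1/4}$, or $\rho_d$ as stated, changes $p_d$ by $o(1)p_d+O(D^{-2})$. Lemma 1 then allows us to replace the $S_d$ by the independent $S_d^\circ$. Finally,
$$
\Big|\prod_d(1-p_d)-\exp\Big(-\sum_dp_d\Big)\Big|\le\max_dp_d,
$$
which tends to zero by (3). ∎

We use Laplace's method in the following form. As it holds for arbitrary sequences, it holds uniformly in any additional parameters.

**Lemma 3.** *Let $\nu\to\infty$. Let $f$ and $a>0$ be functions on $[-1,1]$, depending on $D$, with $|f'|+|f''|\le\eta\to0$ and $|(\log a)'|\le C$. Then $f+I$ has a unique minimiser $w_0=-f'(0)\{1+O(\eta)\}$, its minimum is*
$$
m=f(0)-\tfrac12f'(0)^2\{1+O(\eta)\},
$$
*and*
$$
k_\nu\int_{-1}^1a\,e^{-\nu(f+I)/2}\,dw\sim a(0)e^{-\nu m/2}.
$$

*Proof.* Eventually $(f+I)''=e^w+O(\eta)\ge1/3$, so $|w_0|\le3\eta$. Between $0$ and $w_0$ the second derivative is $1+O(\eta)$, which gives $w_0$ and $m$. Substitute $w=w_0+z\sqrt{2/\nu}$ and apply dominated convergence, with bound $Ce^{-z^2/6}$. ∎

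### A.3 Proof of Proposition 1

Define
$$
N(c)=\sum_dp(\rho_d,c),\qquad N^*(c)=\sum_dp(\rho_de^{W_d},c),\qquad \bar p(\rho,c)=Ep(\rho e^W,c).
$$
With probability tending to one, $\hat\vartheta\in\Theta^+$ and $\hat\psi_d/\hat A=\rho_de^{W_d}\{1+O(D^{-1/3})\}$. Lemma 2, applied at $\vartheta$ and at $\hat\vartheta$, gives
$$
P(S_0\le c)=e^{-N(c)}+o(1),\qquad P^*(S_0^*\le c)=e^{-N^*(c)}+o_P(1),\tag{5}
$$
uniformly in $c\ge\sqrt L$.

For fixed $\xi>0$, let $c_\xi$ solve $N(c_\xi)=\xi$. By (3), $c_\xi\ge\sqrt L$ for large $D$. The main step is to compare $\bar p$ with $p$ at this point.

**Lemma 4.** *Let $c=c_\xi$ and $\gamma=1/(1+\rho)$. Uniformly in $\rho\in[K^{-2},K^2]$:*

*(i) if $\nu\gg L$, then $\log(\bar p/p)=\{1+o(1)\}\,4\gamma^4(1-\gamma)^2L^4/\nu^3+o(1)$;*

*(ii) if $\nu/L$ tends to a finite positive limit, then $\bar p/p\to\infty$;*

*(iii) if $\nu\ll L$, then $\log(\bar p/p)=\{1+o(1)\}\,\rho^2\nu D^{-4/\nu}/4+o(1)$, and $c^2\asymp\nu D^{2/\nu}$.*

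*Proof.* Write $t=c^2/\nu$.

*(i)* First let $c^2\in[L,3L]$ be arbitrary, so that $t\to0$. In terms of $\gamma$,
$$
V=\frac{\gamma e^{-w}+(1-\gamma)e^w}{\gamma+(1-\gamma)e^w}.
$$
This is positive and analytic on the compact set $[0,1]\times[-1,1]$. At $w=0$ we have $V=1$ and $\partial_w(1/V)=\gamma$.

The contribution of $|W|>1$ is smaller than every power of $1/D$. Mills' ratio and Lemma 3, with $f=t/V$ and $a=\sqrt V$, give uniformly over all $\rho>0$
$$
p(\rho,c)\sim\sqrt{2/\pi}\;c^{-1}e^{-\nu J(\gamma,t)/2},\tag{6}
$$
where
$$
J(\gamma,t)=\min_{|w|\le1}\Big(\frac tV+I\Big)=t-\frac{\gamma^2t^2}2+t^3\mathcal R(\gamma,t).
$$
By the implicit function theorem, $\mathcal R$ is analytic near $[0,1]\times\{0\}$. Formula (6) implies $c_\xi^2\sim2L$.

Put $\gamma_w=1/(1+\rho e^w)$, so that $d\gamma_w/dw=-\gamma_w(1-\gamma_w)$. Insert (6) in the definition of $\bar p$ and apply Lemma 3 with $f(w)=J(\gamma_w,t)$. Here $\eta=O(t^2)$ and $f'(0)=\gamma^2(1-\gamma)t^2+O(t^3)$. Hence
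$$
\log(\bar p/p)=\tfrac\nu4\gamma^4(1-\gamma)^2t^4\{1+O(t)\}+o(1).
$$
Since $t\sim2L/\nu$, this proves (i).

*(ii)* By (3), $t$ stays in a compact subset of $(0,\infty)$. It suffices to consider subsequences along which $\rho$ and $t$ converge, and we use the same letters for their limits. Laplace's principle gives
$$
-\frac2\nu\log p\to m=\min_{w\in\mathbb R}\{t/V(\rho,w)+I(w)\}.
$$
The function in braces is at least $t$ for $w\ge0$. At zero it equals $t$ and has derivative $\gamma t>0$. Its minimum is therefore attained at some $w_0<0$, where $\partial V/\partial\rho<0$.

Write $\bar p=E\bar F\{\nu t/V(\rho e^{W'},W)\}$, with $W'$ an independent copy of $W$. Restricting $(W',W)$ to small neighbourhoods of $(-\delta,w_0)$ gives
$$
\limsup\Big(-\frac2\nu\log\bar p\Big)\le\frac t{V(\rho e^{-\delta},w_0)}+I(w_0)+I(-\delta)\le m-b\delta+\frac{\delta^2}2
$$
for some $b>0$ and all small $\delta>0$. The right side is below $m$ for small $\delta$, which proves (ii).

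*(iii)* Now $t\ge L/\nu\to\infty$. Put $\epsilon=1/t$ and $w=v-\log t$. Then
$$
\frac tV=e^vh,\qquad h=\frac{1+\rho\epsilon e^v}{1+\rho\epsilon^2e^{2v}},
$$
$$
\frac tV+I(w)=\log t+I(v)+f(v),\qquad f(v)=e^v(h-1)+\epsilon e^v .
$$
For $w\le0$ we have $h\ge1$ and $f\ge0$. The region $w>0$ contributes at most $e^{-\nu t/2}$ to $p$. By taking subsequences, we may assume that $\nu\to\infty$ or that $\nu$ is constant.

Suppose that $\nu\to\infty$. The region $w\le0$, $|v|>1$ contributes at most $2t^{-\nu/2}e^{-\nu/6}$. On $|v|\le1$, the function $f$ is analytic in $(\rho,\epsilon,v)$ and equals $\epsilon(\rho e^{2v}+e^v)+O(\epsilon^2)$. Lemma 3, with $a=(e^vh)^{-1/2}$, yields uniformly for bounded $\rho$
$$
p(\rho,c)\sim\sqrt{\frac2{\pi\nu}}\;t^{-\nu/2}e^{-\nu G(\rho,\epsilon)/2},\qquad G(\rho,\epsilon)=(1+\rho)\epsilon+\epsilon^2\tilde{\mathcal R}(\rho,\epsilon),
$$
with $\tilde{\mathcal R}$ analytic. The equation $N(c)=\xi$ now gives $t^{\nu/2}=De^{o(\nu)}$, that is, $t\sim D^{2/\nu}$.

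By (3), the region $|W|>1$ contributes at most $4t^{-\nu/2}e^{-\nu/6}$ to $\bar p$, which is negligible. Apply Lemma 3 to $w\mapsto G(\rho e^w,\epsilon)$, whose derivative at zero is $\rho\epsilon+O(\epsilon^2)$. We obtain
$$
\log(\bar p/p)=\tfrac\nu4\rho^2\epsilon^2\{1+O(\epsilon)\}+o(1),
$$
as required.

Suppose that $\nu$ is constant. Dominated convergence gives, uniformly for bounded $\rho$,
$$
t^{\nu/2}p(\rho,c)\to k_\nu e^{\nu/2}\int\bar F(\nu e^v)e^{\nu v/2}\,dv .
$$
The limit is positive and free of $\rho$, so $t\asymp D^{2/\nu}$. By (3), $t^{\nu/2}p\le2$ for every $\rho$. Hence $t^{\nu/2}\bar p$ has the same limit, and $\bar p/p\to1$. ∎

To prove the proposition, we may pass to a subsequence along which $\nu/L$ converges in $[0,\infty]$. Since $\Lambda_D=\nu\min(L/\nu,e^{-L/\nu})^4$, it eventually equals $L^4/\nu^3$ in case (i) and $\nu D^{-4/\nu}$ in case (iii). In case (ii) it tends to infinity.

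The variable $N^*(c_\xi)$ is a sum of independent terms in $[0,2/\sqrt L]$. By Lemma 4, its mean $\sum_d\bar p(\rho_d,c_\xi)$ is at least $\xi+o(1)$. Chebyshev's inequality gives $N^*(c_\xi)/EN^*(c_\xi)\to1$ in probability.

Suppose that, for some $m\ge1$ and every $\xi$, $\liminf\min_d(\bar p/p)(\rho_d,c_\xi)\ge m$. Then (5) gives
$$
P(S_0\le c_\xi)\to e^{-\xi},\qquad P^*(S_0^*\le c_\xi)\le e^{-m\xi}+o_P(1).
$$
If $\xi>\xi_\alpha/m$, it follows that $c_{BS}\ge c_\xi$ with probability tending to one. Consequently
$$
\liminf\mathrm{CP}_{BS}\ge(1-\alpha)^{1/m},\qquad\Delta_D\ge e^{-\xi}-e^{-m\xi}-o_P(1)\quad\text{for all }\xi>0 .\tag{7}
$$
In the same way, $\limsup\max_d(\bar p/p)\le m$ implies $\limsup\mathrm{CP}_{BS}\le(1-\alpha)^{1/m}$.

Taking $m=1$ in (7) proves (a). If $\Lambda_D\to\infty$, every $m$ is admissible, which proves (c). Taking $m=e^{\kappa\lambda}$ in both bounds proves (d).

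For (b), suppose first that $\Lambda_D\to0$. Both bounds hold with $m=1$, so $\mathrm{CP}_{BS}\to1-\alpha$. Both distribution functions tend to $e^{-\xi}$ at $c_\xi$ for every $\xi$. Monotonicity and a finite grid of values of $\xi$ then give $\Delta_D\to0$ in probability.

If $\Lambda_D\not\to0$, then (7) holds along a subsequence with some $m>1$. This excludes both of the other statements. ∎

### A.4 Proof of Proposition 2

For BO, formula (6) gives
$$
p(\rho_d,c)\sim(\xi_\alpha/D)\exp[\{1+o(1)\}\gamma_d^2L^2/\nu].
$$
The claim follows from (5), on considering subsequences along which $L^2/\nu$ converges in $[0,\infty]$.

For BE, let $b(\rho,\xi)$ solve $p(\rho,b)=\xi/D$, and put $b_d(\xi)=b(\rho_de^{W_d},\xi)$. By (6), $b^2\sim2L$ uniformly in $\rho>0$. Lemma 2 at $\hat\vartheta$ gives, uniformly in $d$,
$$
P^*\{|S_d^*|>b_d(\xi)\}=\frac{\xi+o_P(1)}D,\qquad P^*\{|S_d^*|\le b_d(\xi)\ \forall d\}=e^{-\xi}+o_P(1).
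$$

Fix $\xi_1<\xi'<\xi_\alpha<\xi_2$. If $c_d>b_d(\xi_1)$ for one $d$, then the common bootstrap tail probability is at most $\{\xi_1+o_P(1)\}/D$. This forces $c_d\ge b_d(\xi')$ for all $d$. The joint bootstrap coverage is then at least $e^{-\xi'}+o_P(1)$, whereas it equals $1-\alpha<e^{-\xi'}$. Together with the symmetric argument, this shows that
$$
P\{b_d(\xi_2)\le c_d\le b_d(\xi_1)\ \forall d\}\to1 .\tag{8}
$$
By Lemma 2 at $\vartheta$, it remains to evaluate
$$
\tilde p=E\bar F\{b(\rho e^W,\xi)^2/V(\rho,W)\}.
$$

Let $s$ solve $\bar F(\nu s)=\xi/D$, so that $s\sim2L/\nu$. The inverse of $J(\gamma,\cdot)$ is an analytic function $T(\gamma,s)=s+\gamma^2s^2/2+O(s^3)$. By (6), $b(\rho,\xi)^2=\nu T(\gamma,s)+o(1)$ uniformly in $\rho$. Put
$$
f_1(w)=T(\gamma_w,s)/V(\rho,w),\qquad f_0(w)=T(\gamma,s)/V(\rho,w).
$$
The region $|W|>1$ is again negligible, and Lemma 3 gives
$$
\tilde p\sim\frac\xi D\exp\Big[-\frac\nu2\{\min(f_1+I)-s\}\Big].
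$$

By the definition of $T$, $\min(f_0+I)=s$. Both minimisers have the form $w=-\gamma s+O(s^2)$, and at any such point
$$
f_1(w)-f_0(w)=\{-\gamma^2(1-\gamma)s^2+O(s^3)\}\,w=\gamma^3(1-\gamma)s^3+O(s^4).
$$
The difference of the two minima lies between the values of $f_1-f_0$ at the two minimisers. Therefore
$$
\tilde p\sim(\xi/D)\exp[-\{1+o(1)\}\,4\gamma^3(1-\gamma)L^3/\nu^2].
$$
Summing over clusters gives $\xi m_{BE}+o(1)$. Since $m_{BE}\le1$, the result follows from (8) on letting $\xi_1,\xi_2\to\xi_\alpha$. ∎

### A.5 Proof of Proposition 3

Let $\vartheta_0=\vartheta$, and let $\vartheta_{j+1}$ be the estimate computed from a sample drawn at $\vartheta_j$. Only finitely many $j$ are needed. Put $\Gamma(s)=\exp\{-D\bar F(\nu s)\}$, so that $R_0=\Gamma(S_0^2/\nu)$.

In Steps 1 and 2, $s$ and $t$ denote deterministic sequences asymptotic to $2L/\nu$. Write $X\approx\Gamma(s)$ if, for every $\varepsilon>0$, the event
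$$
\Gamma(s-\varepsilon/\nu)\le X\le\Gamma(s+\varepsilon/\nu)
$$
is overwhelming. We have $D\bar F(\nu s)=D^{o(1)}$ and $\bar F(\nu s+\varepsilon)/\bar F(\nu s)\to e^{-\varepsilon/2}$. It follows that $\Gamma(s+\varepsilon/\nu)-\Gamma(s)\ge\exp(-D^{o(1)})$. Additive errors of size $\exp(-D^b)$ therefore do not affect the relation $\approx$.

*Step 1: the law of $S_0$ at $\vartheta_j$.* Put $\theta=\log\rho$, and regard $J$ in (6) as a function of $(\theta,t)$. Define
$$
J_j(t)=\min_{|v|\le1}\{J(\theta+jv,t)+jI(v)\}.\tag{9}
$$
By convexity of $I$, this is also the minimum of $J(\theta+\sum_iw_i,t)+\sum_iI(w_i)$ over $[-1,1]^j$.

At $\vartheta_j$ the sampling variances are $\psi e^{Y_d}$, where the $Y_d$ are independent sums of $j$ copies of $W$. Formula (6) and $j$ applications of Lemma 3, each uniform in $\rho>0$, give
$$
Ep(\rho e^{Y_d},\sqrt{\nu t})\sim\bar F\{\nu J_j(t)\}.
$$
By (6), each $p(\rho e^{Y_d},\sqrt{\nu t})$ equals $D^{-1+o(1)}$, uniformly in $Y_d$. By Hoeffding's inequality, their sum is within any fixed relative error of its mean on an overwhelming event.

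Repeated use of Lemma 1 and of chi-square tail bounds shows that, on an overwhelming event, $\vartheta_j\in\Theta^+$ and its random effect variance is $A+O(D^{-1/3})$. At $\vartheta_j$, Lemma 1 bounds $P(S_0\le c)$ between the products $\prod_dP(|S_d^\circ|\le c\mp D^{-1/4})$, up to an error $\exp(-D^b)$. Using (4) and $\log(1-p)\sim-p$, we obtain
$$
H_0\{\Gamma(t);\vartheta_j\}\approx\Gamma\{J_j(t)\}.\tag{10}
$$

*Step 2: iteration.* Write $R_k=\Phi_k(S_0^2/\nu;\hat\vartheta)$, where $\Phi_k$ is nondecreasing in its first argument. Define maps near zero by
$$
T_{0,j}=\mathrm{id},\qquad E_{k,j}=J_j\circ T_{k,j+1}^{-1},\qquad T_{k+1,j}=E_{k,j}\circ T_{k,j}.
$$
All are analytic, fix zero and have derivative one there. We claim that
$$
\Phi_k(t;\vartheta_j)\approx\Gamma\{T_{k,j}(t)\},\qquad H_k\{\Gamma(s);\vartheta_j\}\approx\Gamma\{E_{k,j}(s)\}.\tag{11}
$$

The first relation is trivial for $k=0$. Suppose that it holds for $k$ and all $j$, and put $t=T_{k,j+1}^{-1}(s)$. On an overwhelming event,
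$$
\Phi_k(t-\varepsilon/\nu;\vartheta_{j+1})<\Gamma(s)<\Phi_k(t+\varepsilon/\nu;\vartheta_{j+1}).
$$
On this event, the sample drawn at $\vartheta_j$ satisfies
$$
S_0^2\le\nu t-\varepsilon\ \Longrightarrow\ R_k\le\Gamma(s)\ \Longrightarrow\ S_0^2\le\nu t+\varepsilon .
$$
By Markov's inequality, there is a $b>0$ such that, on an overwhelming event, the exceptional event has conditional probability at most $\exp(-D^b)$ given $\vartheta_j$. Thus (10) gives the second relation for $k$.

Since $\Phi_{k+1}(t;\vartheta_j)=H_k\{\Phi_k(t;\vartheta_j);\vartheta_j\}$, monotonicity gives the first relation for $k+1$. This proves (11).

Let $\Gamma(s)=1-\alpha$. Since $\mathrm{CP}_k=H_k(1-\alpha;\vartheta_0)$ is nonrandom, (11) implies
$$
-\log\mathrm{CP}_k\sim\xi_\alpha\exp\Big[-\frac\nu2\{E_{k,0}(s)-s\}\Big].\tag{12}
$$

*Step 3: expansion of $E_{k,0}$.* The definitions give
$$
E_{0,j}=J_j,\qquad E_{k+1,j}=E_{k,j}\circ E_{k,j+1}^{-1}.
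$$
We show that there are functions $B_k$, analytic at the origin and free of $j$, such that
$$
E_{k,j}(t)=t+t^{2k+2}B_k(jt^2,t),\qquad B_{k+1}(\sigma,0)=-\partial_\sigma B_k(\sigma,0).\tag{13}
$$

Write $J(\theta,t)=t+t^2U(\theta,t)$, and put $\omega(\theta)=U(\theta,0)=-\gamma^2/2$. In (9), set $\sigma=jt^2$ and $v=t^2z$. The first-order condition becomes
$$
\partial_\theta U(\theta+\sigma z,t)+(e^{t^2z}-1)/t^2=0 .
$$
Its derivative in $z$ equals one at $\sigma=t=0$, so it has an analytic solution $z(\sigma,t)$. By strict convexity, this solution gives the minimiser in (9) for small $t$. The representation in (13) therefore holds for $k=0$, with
$$
B_0(\sigma,t)=U(\theta+\sigma z,t)+\sigma I(t^2z)/t^4 .
$$

Suppose that it holds for $k$, and put
$$
s=E_{k,j+1}(t)=t\ell,\qquad \ell=1+t^{2k+1}B_k(\sigma+t^2,t).
$$
Then
$$
E_{k+1,j}(s)-s=s^{2k+4}\,\ell^{-2k-4}\,\frac{B_k(\sigma,t)-B_k(\sigma+t^2,t)}{t^2}.
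$$
The quotient is analytic and equals $-\partial_\sigma B_k(\sigma,0)$ at $t=0$. The map $(\sigma,t)\mapsto(js^2,s)=(\sigma\ell^2,t\ell)$ is free of $j$, has an analytic inverse near the origin, and is the identity on $t=0$. This proves (13).

At $t=0$ we have $\partial_\sigma B_0=-\omega'(\zeta)^2/2$, where $\zeta=\theta-\sigma\omega'(\zeta)$. Lagrange's inversion formula gives
$$
\partial_\sigma B_0(\sigma,0)=-\sum_{i\ge0}\frac{(-\sigma)^i}{i!\,(i+2)}\,\partial_\theta^{\,i}\{\omega'(\theta)^{i+2}\}.
$$
Hence, for $k\ge1$,
$$
B_k(0,0)=\frac1{k+1}\,\partial_\theta^{k-1}\{\omega'(\theta)^{k+1}\}.
$$
Since $\partial_\theta=-\gamma(1-\gamma)\,d/d\gamma$ and $\omega'=\gamma^2(1-\gamma)$, we have $2^{2k+1}B_k(0,0)=\kappa_k(\gamma)$. This also holds for $k=0$. Substituting (13) and $s\sim2L/\nu$ into (12) completes the proof. ∎

### A.6 Proof of Proposition 4

We use the usual reduction to a Bayes problem. Put
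$$
a_d=(1-\varepsilon/2)r_d,\qquad \psi_d^+=\psi_d+a_d^2/\nu .
$$
Independently over $d$, let $\psi'_d=\psi_d^+$ with probability $1/(2L)$, and $\psi_d'=\psi_d$ otherwise. Then $\psi'\in\mathcal N$ with probability tending to one. It suffices to show that the event in the proposition has vanishing probability under this mixture. Under the mixture, the $u_d$ are independent given the data and any auxiliary randomisation.

Let $v_d=y_d-x_d^t\beta$. Let $m_d$ and $m_d^+$ be the densities of $(v_d,\hat\psi_d)$ under $\psi_d$ and $\psi_d^+$, evaluated at the data. Call cluster $d$ *typical* if
$$
|v_d|\le L^{1/4},\qquad|\hat\psi_d/\psi_d-1|\le L^{1/4}\nu^{-1/2},\qquad m_d^+\le Lm_d .
$$
By the inequalities of Chebyshev and Markov, each cluster is atypical with probability $O(L^{-1/2})$. Only $o_P(D)$ clusters are therefore atypical.

Fix a typical cluster and drop its index. Its mixture density is at most $2m$. Let $\phi_A$ denote the $N(0,A)$ density, and let $\mathrm{LR}$ be the likelihood ratio of $\psi^+$ to $\psi$ based on $\hat\psi$ alone. Then
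$$
P(u>a\mid\text{data})\ge\frac{\mathrm{LR}}{4L\,\phi_{A+\psi}(v)}\int_a^{a+1}\phi_A(u)\phi_{\psi^+}(v-u)\,du .
$$
Since $a\le C\sqrt L$ and $1/K\le\psi^+\le CL$, the integral is at least
$$
\exp\Big(-\frac{a^2}{2A}-\frac{a^2}{2\psi^+}-CL^{3/4}\Big).
$$
The chi-square density gives
$$
\log\mathrm{LR}=-\frac\nu2\log\frac{\psi^+}\psi+\frac{\hat\psi}\psi\,\frac{a^2}{2\psi^+}.
$$
Here $a^2/\psi^+\le\min(\nu,CL)\le C\sqrt{\nu L}$. Replacing $\hat\psi/\psi$ by one thus costs at most $CL^{3/4}$, and the two terms $a^2/(2\psi^+)$ cancel. Hence
$$
\log P(u>a\mid\text{data})\ge-\frac12\Big\{\frac{a^2}A+\nu\log\Big(1+\frac{a^2}{\nu\psi}\Big)\Big\}-CL^{3/4}.
$$

By (2), the expression in braces is at most $2L-\varepsilon r^2/(2A)$. Also $r^2/A\ge2L/(1+K^2)$. For large $D$ we conclude that
$$
P(u>a\mid\text{data})\ge D^{-1+\delta},\qquad\delta=\frac{\varepsilon}{4(1+K^2)}.
$$
The same bound holds for $u<-a$. An interval of length at most $2a_d$ is disjoint from one of the two corresponding half-lines for $\mu_d$. In a typical cluster it therefore misses $\mu_d$ with conditional probability at least $D^{-1+\delta}$.

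If $\mathrm{WS}\le(1-\varepsilon)w^\star$, the clusters with length at most $2a_d$ account for at least a fraction $\varepsilon/2$ of $\sum_dr_d$. Since $r_d\asymp\sqrt L$ uniformly, there are at least $2bD$ such clusters, for some $b=b(\varepsilon,K)>0$. Outside an event of vanishing probability, at least $bD$ of them are typical. The conditional probability of joint coverage is then at most $(1-D^{-1+\delta})^{bD}\to0$. ∎

### A.7 Proof of Proposition 5

Let $Q^\circ=Z^2+\nu\log(1+T^2/\nu)$. By the Student tail bound in (3), the second term exceeds $x$ with probability at most $e^{-x/2}$. Thus $Q^\circ$ lies stochastically between $\chi_1^2$ and $\chi_3^2$, and $q\sim2L$ uniformly in $\nu$.

*(a)* On the event of Lemma 1, the $Q_d(\mu_d)$ differ from independent copies of $Q^\circ$ by at most $CM^2D^{-1/3}$, which is eventually below $\delta=D^{-1/4}$.

The $\chi_1^2$ distribution has a decreasing hazard rate, so $\bar F(x-\delta)\le\bar F(x)/\bar F(\delta)$ for all real $x$. Conditioning on $T$ gives
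$$
P(Q^\circ>q\pm\delta)\sim P(Q^\circ>q)\sim\xi_\alpha/D,
$$
and (a) follows.

*(b)* Since $3\log2>2$, we have $q\le\nu\log2$ for large $D$. Then $\mathcal C_d$ lies in the interval $\{m:(y_d-m)^2\le\nu\hat\psi_d\}$, on which $Q_d$ is convex.

*(c)* All statements below are uniform over $\mathcal N$. Every interval has length at most
$$
2(q\hat A)^{1/2}=\{2+o_P(1)\}\sqrt{2LA}.
$$
If $\nu\ll L$, the logarithmic term in (2) is $o(L)$. Then $r_d^2\sim2LA$ uniformly, and the claim follows.

By taking subsequences, it remains to consider $\nu\to\infty$. All but $o_P(D)$ clusters satisfy
$$
\psi_d'=\psi_d,\qquad|y_d-x_d^t\hat\beta|\le L^{1/4},\qquad\hat\psi_d\le(1+\varepsilon/2)\psi_d .
$$
Take such a cluster and a point with $|m-x_d^t\hat\beta|\ge(1+\varepsilon/2)r_d$. For large $D$, on the event of Lemma 1,
$$
Q_d(m)\ge\Big(1+\frac\varepsilon2\Big)\frac{r_d^2}A+\nu\log\Big(1+\frac{r_d^2}{\nu\psi_d}\Big)=2L+\frac{\varepsilon r_d^2}{2A}>q .
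$$
The interval thus has length at most $(2+\varepsilon)r_d$. The remaining clusters contribute $o_P(\sqrt L)=o_P(w^\star)$ to $\mathrm{WS}$. ∎

### A.8 Proof of Corollary 1

Put $z_d=r_d^2/(\nu\psi_d)$, which is of order $L/\nu$ uniformly in $d$.

*(a)* Since $\log(1+z_d)\sim z_d$, equation (2) gives $r_d^2\sim2Lg_d$. Formula (6) is uniform over $\rho>0$. Together with (5) and (8), it shows that the squared critical values of all three procedures are $\{2+o_P(1)\}L$. Chernoff's bound and Lemma 1 give $\max_d|\hat g_d/g_d-1|\to0$ in probability.

*(b)* The $z_d$ are bounded away from zero, so $\log(1+z_d)\le(1-b)z_d$ for some $b>0$. Hence
$$
r_d^2\ge\frac{2L}{1/A+(1-b)/\psi_d}.
$$
By R.2, this exceeds $2Lg_d$ by a fixed factor.

*(c)* The first claim was shown in Appendix A.7. For fixed $\xi>\xi_\alpha$, the proof of (7) gives $c_{BS}\ge c_\xi$ with probability tending to one. By Lemma 4(iii),
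$$
c_\xi^2/L\asymp(\nu/L)e^{2L/\nu}\to\infty .
$$
The average of the $\hat g_d^{1/2}$ is bounded away from zero in probability, which gives the second claim. ∎

## References

Bellio, R., Kosmidis, I., Salvan, A. and Sartori, N. (2023). Parametric bootstrap inference for stratified models with high-dimensional nuisance specifications. *Statistica Sinica* 33. arXiv:2010.16186.

Beran, R. (1987). Prepivoting to reduce level error of confidence sets. *Biometrika* 74, 457–468.

Beran, R. (1988). Balanced simultaneous confidence sets. *J. Amer. Statist. Assoc.* 83, 679–686.

Chatterjee, S., Lahiri, P. and Li, H. (2008). Parametric bootstrap approximation to the distribution of EBLUP and related prediction intervals in linear mixed models. *Ann. Statist.* 36, 1221–1245.

Das, D. (2026). High-dimensional Edgeworth expansion and bootstrap coverage for componentwise self-normalized sums. arXiv:2612.33613.

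Fan, J., Hall, P. and Yao, Q. (2007). To how many simultaneous hypothesis tests can normal, Student's t or bootstrap calibration be applied? *J. Amer. Statist. Assoc.* 102, 1282–1288.

Fay, R. E. and Herriot, R. A. (1979). Estimates of income for small places: an application of James–Stein procedures to census data. *J. Amer. Statist. Assoc.* 74, 269–277.

Hall, P. and Martin, M. A. (1988). On bootstrap resampling and iteration. *Biometrika* 75, 661–671.

Hwang, J. T. G., Qiu, J. and Zhao, Z. (2009). Empirical Bayes confidence intervals shrinking both means and variances. *J. R. Statist. Soc. B* 71, 265–285.

Imai, S. (2026). Satterthwaite-type approximation for suprema of Studentized empirical processes. arXiv:2612.45061.

Koike, Y. (2024). High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.

Kramlinger, P., Krivobokova, T. and Sperlich, S. (2023). Marginal and conditional multiple inference for linear mixed model predictors. *J. Amer. Statist. Assoc.* 118. arXiv:1812.09250.

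Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16, 1–32.

Prasad, N. G. N. and Rao, J. N. K. (1990). The estimation of the mean squared error of small-area estimators. *J. Amer. Statist. Assoc.* 85, 163–171.

Reluga, K., Lombardía, M. J. and Sperlich, S. (2023a). Simultaneous inference for linear mixed model parameters with an application to small area estimation. *Int. Statist. Rev.* 91. arXiv:1903.02774.

Reluga, K., Lombardía, M. J. and Sperlich, S. (2023b). Simultaneous inference for empirical best predictors with a poverty study in small areas. *J. Amer. Statist. Assoc.* 118. arXiv:1912.11028.

Su, Z.-Y. (2026). Optimal widths of simultaneous confidence intervals for high-dimensional means. arXiv:2612.47154.

Wang, J. and Fuller, W. A. (2003). The mean squared error of small area predictors constructed with estimated area variances. *J. Amer. Statist. Assoc.* 98, 716–723.

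Wang, Z., Hui, F. K. C., Tanaka, E. and Welsh, A. H. (2026). Simultaneous prediction for latent variables in factor analytic models. arXiv:2611.36769.
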